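\documentclass[10pt,onecolumn,aps,prl,a4paper]{revtex4-2}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Ecc}{E_0^{\mathrm{cc}}}

\begin{document}

\title{Reliability Function Just Below the Critical Rate for Almost All Classical-Quantum Channels}
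\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The reliability function of a classical-quantum channel is known above the critical rate $r_c$, where the random coding and sphere-packing exponents agree. We extend this range. Consider a channel with finitely many inputs and positive definite output states, not all equal, on a finite-dimensional complex Hilbert space. Suppose that no R\'enyi center of order at most $1/2$ that is optimal at $r_c$ commutes with all the states from which it is formed. We prove that the random coding exponent is then exact on an interval reaching strictly below $r_c$. Under the same condition at a rate $0<r<r_c$, we prove that the sphere-packing exponent is not attained at $r$. For every alphabet size and every dimension, both at least two, Lebesgue-almost every channel meets the condition at all these rates. The proof combines a reverse union bound for arbitrary quantum decoders with a rigidity property of pairs of codewords.
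\end{abstract}

\maketitle

The reliability function gives the best exponential rate at which the decoding error can vanish when a channel is used below its capacity. For classical channels it lies between the random coding exponent~\cite{Gallager} and the sphere-packing exponent~\cite{SGB}. These agree above a critical rate and separate below it.

The same picture now holds for classical-quantum (CQ) channels. The random coding bound was proved for pure states by Burnashev and Holevo~\cite{BH} and conjectured in general by Holevo~\cite{Holevo}. Dalai~\cite{Dalai} proved the sphere-packing bound, which was later refined in~\cite{DW,CHT}. Li and Yang~\cite{LY} and, independently, Renes~\cite{Renes} established the conjectured exponent, and so determined the reliability function above the critical rate. Cheng and Liu~\cite{CL} then gave a one-shot proof with a dimension-free prefactor. These results leave a gap at every positive rate below the critical one, and Li and Yang list this range as an open problem.

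For some classical channels, part of the gap has been closed. Barg and McGregor~\cite{BM} and Burnashev~\cite{Burnashev} showed that random coding stays optimal on an interval below the critical rate for binary symmetric and Gaussian channels. These are the closest precedents for our result. They use linear programming bounds on the distance distribution of a code, and then count the outputs at which two codewords are confused. Noncommuting states have no common set of outputs to count. CQ channels have recently been used to bound the minimum distance of codes~\cite{AG}, and Gram matrices to bound zero-error list codes~\cite{DGL}. To match random coding, however, one must add up the errors caused by exponentially many pairs of codewords.

In this letter we do this for channels with positive definite outputs that satisfy an explicit noncommutativity condition. The condition holds for almost every channel with a given alphabet and complex output space. For these channels, the formula of~\cite{LY} remains exact on an interval below the critical rate.

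\emph{Codes and error exponents}---A CQ channel $\cN$ maps each letter $x$ of a finite alphabet $\cX$ to a state $\rho_x$ on $\cH=\mathbb{C}^d$. We call it \emph{positive} if all $\rho_x$ are positive definite and they are not all equal. A word $u\in\cX^n$ produces $\rho_u=\rho_{u_1}\ox\cdots\ox\rho_{u_n}$. A code is a set of $M$ words, and its error probability is
\[
P_e=\min_{\{\Lambda_u\}}\frac1M\sum_u\tr\rho_u(\1-\Lambda_u),
\]
where the minimum is over measurements. The reliability function $E(\cN,r)$ is the limit superior of $-\frac1n\log P_e$ for the best codes with $M\ge e^{nr}$. Logarithms are natural.

We write $E(r,q)$ for the supremum of this limit superior over sequences of codes in which all codewords have one type $q_n\to q$ and $\frac1n\log M\to r$. Keeping the better half of a code, and then its most frequent type, shows that $E(\cN,r)\le E(r,q)$ for some $q$. Throughout, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the operator, trace and Hilbert--Schmidt norms.

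\emph{Petz R\'enyi centers}---We parametrize the R\'enyi order by $\alpha=1/(1+s)$ with $s\ge0$, and put
\[
E_0(s,p)=-\log\tr\Big(\sum_xp_x\rho_x^{\alpha}\Big)^{1/\alpha},\qquad E_0(s)=\max_pE_0(s,p).
\]
Thus $E_0(s)=sI_\alpha(\cN)$, where $I_\alpha(\cN)$ is the Petz R\'enyi information of the channel. The results of~\cite{LY,Renes,Dalai} state that
\begin{equation}\label{eq:known}
\Er(r):=\max_{0\le s\le1}[E_0(s)-sr]\ \le\ E(\cN,r)\ \le\ \sup_{s\ge0}[E_0(s)-sr]=:\Esp(r).
\end{equation}
The critical rate $r_c$ is the smallest rate at which the two sides agree. They agree for all $r\ge r_c$, and $r_c>0$ for a positive channel (Appendix A).

\begin{definition}\label{def:nc}
A pair $(s,p)$ is \emph{optimal at rate $r>0$} if it maximizes $E_0(s,p)-sr$. Its \emph{center} is the state $\sigma$ proportional to $(\sum_xp_x\rho_x^\alpha)^{1/\alpha}$. The pair is \emph{noncommutative} if $[\sigma,\rho_x]\ne0$ for some $x$ with $p_x>0$. The channel is \emph{noncommutative at rate $r$} if every pair with $s\ge1$ that is optimal at $r$ is noncommutative.
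\end{definition}

Given a center $\sigma$ and any distribution $q$, we use the concave function
\begin{equation}\label{eq:F}
F_q(s)=-(1+s)\sum_xq_x\log\tr\rho_x^{1/(1+s)}\sigma^{s/(1+s)} .
\end{equation}

\emph{Main results}---Our first result enlarges the range in which the reliability function is known.

\begin{theorem}\label{thm:main}
Let $\cN$ be a positive CQ channel that is noncommutative at $r_c$. There is a rate $r_*<r_c$ such that, for all $r\ge r_*$,
\[
E(\cN,r)=\Er(r)=\max_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}\,[I_\alpha(\cN)-r].
\]
\end{theorem}

The second improves the upper bound in Eq.~\eqref{eq:known}, and is not confined to rates near $r_c$.

\begin{theorem}\label{thm:strict}
Let $\cN$ be a positive CQ channel and let $0<r<r_c$. If $\cN$ is noncommutative at $r$, then $E(\cN,r)<\Esp(r)$.
\end{theorem}

The hypothesis can usually be checked without finding the optimal pairs.

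\begin{corollary}\label{cor:generic}
Let $\cN$ be positive. Suppose that no two outputs have a common nontrivial invariant subspace, and that there is no $\alpha\in(0,\frac12]$ for which three outputs have the same value of $\tr\rho_x^\alpha$. Then the conclusion of Theorem~\ref{thm:main} holds, and $E(\cN,r)<\Esp(r)$ for all $0<r<r_c$. For any $|\cX|\ge2$ and $d\ge2$, Lebesgue-almost every channel satisfies these assumptions.
\end{corollary}

For example, the corollary covers every family of two or more mixed qubit states whose Bloch vectors are nonzero and pairwise nonparallel, with no three of equal length. It is proved in Appendix D.

The theorems rest on two ingredients. The first removes a part of small rank from the Gram matrix of a code, after which a weighted union bound becomes a lower bound on the error. The second is a filter that suppresses the diagonal of this matrix while keeping every other block below its pairwise error probability. We describe them in turn and then combine them.

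\emph{A reverse union bound}---Fix an eigenbasis of each $\rho_x$. Let $|u,\mathbf i\rangle$ be the resulting product eigenvectors of $\rho_u$, with eigenvalues $\lambda_{u,\mathbf i}$. For an operator $Z$ on $\cH^{\ox n}$ define
\[
\|Z\|_{uv}^2=\sum_{\mathbf i,\mathbf j}\min\{\lambda_{u,\mathbf i},\lambda_{v,\mathbf j}\}\,|\langle u,\mathbf i|Z|v,\mathbf j\rangle|^2 .
\]

\begin{lemma}\label{lem:union}
Consider a code of length $n$ for a positive channel, and put $\varepsilon=MP_e$. Let $\cU$ be a set of at most $2n+1$ unitaries on $\cH$. There are operators $\Psi_u$ on $\cH^{\ox n}$ and complex numbers $c_{uv}$, indexed by codewords, such that
\begin{gather}
\sum_u\Psi_u\Psi_u^\dg\le\poly(n)\1,\qquad \sum_u\|(\Psi_u-\1)\rho_u^{1/2}\|_2^2\le4\varepsilon,\label{eq:U1}\\
\sum_{u\ne v}\|\Psi_u^\dg U^{\ox n}\Psi_v-c_{uv}U^{\ox n}\|_{uv}^2\le e^{o(n)}\varepsilon\quad\text{for all }U\in\cU,\label{eq:U2}\\
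\sum_{u\ne v}|c_{uv}|^2\min_{0\le t\le1}\tr\rho_u^t\rho_v^{1-t}\le e^{o(n)}\varepsilon.\label{eq:U3}
\end{gather}
The terms $\poly(n)$ and $o(n)$ depend only on the channel.
\end{lemma}

Without the weights $|c_{uv}|^2$, the left side of Eq.~\eqref{eq:U3} is the union of the pairwise Chernoff bounds. The point of Eq.~\eqref{eq:U2} is that one set of weights serves for all $U$. The proof is in Appendix B.

\emph{Filtering the output}---The next lemma does not refer to a code. It is the only place where noncommutativity is essential.

\begin{lemma}\label{lem:filter}
Let $(s_0,p)$ be a noncommutative optimal pair of a positive channel, with $s_0\ge1$, and define $F_q$ by its center. Let $\kappa>0$; if $s_0=1$, then $\kappa=0$ is also allowed. There is $\delta>0$ with the following property. Suppose that $|s-s_0|\le\delta$, $\|q-p\|_1\le\delta$, $0<\Delta\le\delta$, and $q_n\to q$ are types. For large $n$ there are a number $\lambda>0$, a nonzero projector $\Pi$, an operator $O$, and operators $B_u$ such that, with $K=e^{\kappa\Delta n+o(n)}\ge1$ and for all words $u,v$ of type $q_n$:
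\begin{enumerate}
\item[(i)] $\frac12\Pi\le O\le\1$, and $O=\sum_jf_jU_j^{\ox n}$ with at most $2n+1$ unitaries $U_j$ and $|f_j|\le1$;
\item[(ii)] $\|B_u\|\le K$, and the range of $B_u$ lies in the spectral subspace $\{\rho_u\ge\lambda/K\}$;
\item[(iii)] $K\lambda\|\Pi B_u\|_2^2\ge e^{-n[F_q(s)-sF_q'(s)]}$ and $K\|\Pi B_u\|_2^2\ge e^{-nF_q'(s)}\tr\Pi$;
\item[(iv)] $\|B_u^\dg OB_u\|\le Ke^{-2\Delta n}$;
\item[(v)] $\lambda\|B_u^\dg OB_v\|_2^2\le K\min_{0\le t\le1}\tr\rho_u^t\rho_v^{1-t}$.
\end{enumerate}
\end{lemma}

Here $\Pi$ is a spectral projector of $\sigma^{\ox n}$, and (iii) is the estimate behind the sphere-packing bound. Noncommutativity forces the vectors selected by $B_u$ to lie mostly in a different part of the spectrum of $\sigma^{\ox n}$, which gives (iv). The delicate property is (v). When overlaps are complex, a filter can increase them exponentially, and we must control the pairs for which this happens. This is done in Appendix C.

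\emph{Proof of Theorems~\ref{thm:main} and~\ref{thm:strict}}---We first show that, in the setting of Lemma~\ref{lem:filter} with $\kappa<\frac12$,
\begin{equation}\label{eq:slope}
E(r,q)\le F_q(s)-sF_q'(s)+(1+7\kappa)\Delta,\qquad r=F_q'(s)-\Delta>0 .
\end{equation}
Take codes of type $q_n\to q$ with $M=e^{nr+o(n)}$, and apply Lemma~\ref{lem:union} to the unitaries in (i). We absorb constants and subexponential factors into $K$. Define block matrices $X,Y$ and numbers $S,b$ by
\begin{gather*}
X_{uv}=B_u^\dg\Psi_u^\dg\Pi\Psi_vB_v,\qquad Y_{uv}=B_u^\dg\Psi_u^\dg O\Psi_vB_v,\\
S=\sum_u\|\Pi B_u\|_2^2,\qquad b=\sum_u\|(\Psi_u-\1)B_u\|_2^2 .
\end{gather*}
Then $0\le X\le2Y$ and $\rk X\le\tr\Pi$. Property (ii) gives $\lambda\|B_u^\dg ZB_v\|_2^2\le K^5\|Z\|_{uv}^2$ for every $Z$. Hence Eqs.~\eqref{eq:U1}--\eqref{eq:U3}, together with (i), (ii) and (v), yield
\begin{equation}\label{eq:three}
\|X\|\le K^2,\qquad b\le K^3\varepsilon/\lambda,\qquad\sum_{u\ne v}\|Y_{uv}\|_2^2\le K^5\varepsilon/\lambda .
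\end{equation}

We claim that $\varepsilon\ge K^{-6}e^{-\Delta n}\lambda S$. If $b\ge S/4$, this is immediate. Otherwise the triangle inequality gives $\tr X\ge S/4$. As in Welch's bound~\cite{Welch}, small rank forces a large Hilbert--Schmidt norm: by (iii),
\begin{equation}\label{eq:welch}
\|X\|_2^2\ge\frac{(\tr X)^2}{\tr\Pi}\ge K^{-1}e^{-\Delta n}\tr X .
\end{equation}
Split $\tr XY$ into diagonal and off-diagonal blocks, and use
$Y_{uu}\le2B_u^\dg OB_u+2B_u^\dg(\Psi_u-\1)^\dg(\Psi_u-\1)B_u$. By (iv) and Eq.~\eqref{eq:three},
\[
\tfrac12\|X\|_2^2\le\tr XY\le2Ke^{-2\Delta n}\tr X+2K^5\varepsilon/\lambda+\|X\|_2\sqrt{K^5\varepsilon/\lambda}.
\]
By Eq.~\eqref{eq:welch}, the first term on the right is at most $2K^2e^{-\Delta n}\|X\|_2^2=o(\|X\|_2^2)$. So $\|X\|_2^2\le K^5\varepsilon/\lambda$, and Eq.~\eqref{eq:welch} proves the claim. The first part of (iii) now gives $P_e\ge K^{-7}e^{-n[F_q(s)-sF_q'(s)+\Delta]}$, which proves Eq.~\eqref{eq:slope}.

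Next, let $(s_0,p)$ be noncommutative and optimal at a rate $r_0$, with $s_0>1$. By Lemma~\ref{lem:center} in Appendix A, $F_p$ is strictly concave, $F_p'(s_0)=r_0$, and $F_p(s_0)-s_0r_0=\Esp(r_0)$. Choose $0<\kappa<\frac12$ with $1+7\kappa<s_0$. Then choose $s\in(1+7\kappa,s_0)$ with $s_0-s<\delta$ and $0<F_p'(s)-r_0<\delta$. For $(r,q)$ near $(r_0,p)$, Eq.~\eqref{eq:slope} gives $E(r,q)\le F_q(s)-sr$. Strict concavity gives $F_p(s)-sr_0<\Esp(r_0)$. Thus, for some $c>0$,
\begin{equation}\label{eq:gap}
E(r,q)\le\Esp(r_0)-c\quad\text{for all $(r,q)$ near $(r_0,p)$.}
\end{equation}

To prove Theorem~\ref{thm:strict}, suppose that $E(r,p)\ge\Esp(r)$ for some $p$. By Lemmas~\ref{lem:sp} and~\ref{lem:center}, some pair $(s_0,p)$ is optimal at $r$. Since $r<r_c$, we have $s_0>1$. This contradicts Eq.~\eqref{eq:gap}.

Finally, suppose that Theorem~\ref{thm:main} fails. By Eq.~\eqref{eq:known} there are $r_j\uparrow r_c$ and distributions $q^j$ with $E(r_j,q^j)>\Er(r_j)$. Lemma~\ref{lem:sp} provides $s_j$ with
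\begin{equation}\label{eq:sj}
\Ecc(s_j,q^j)-s_jr_j>\Er(r_j).
\end{equation}
Since $\Ecc\le E_0$ and $E_0$ is bounded, the $s_j$ exceed $1$ and are bounded. Along a subsequence, $(s_j,q^j)\to(s_0,p)$. The function $\Ecc$ is a minimum of continuous functions, so it is upper semicontinuous, and $\Ecc(s_0,p)-s_0r_c\ge\Er(r_c)=\Esp(r_c)$. By Lemma~\ref{lem:center}, $(s_0,p)$ is optimal at $r_c$, and hence noncommutative.

If $s_0>1$, Eq.~\eqref{eq:gap} contradicts $\Er(r_j)\to\Esp(r_c)$. So $s_0=1$, and $\Delta_j:=F_{q^j}'(1)-r_j\to0$. We have $\Delta_j>0$, since otherwise concavity would bound the left side of Eq.~\eqref{eq:sj} by $F_{q^j}(1)-r_j\le\Er(r_j)$. For large $j$, Eq.~\eqref{eq:slope} with $s=1$ and $\kappa=0$ gives
\[
E(r_j,q^j)\le F_{q^j}(1)-r_j\le E_0(1)-r_j\le\Er(r_j),
\]
a contradiction.\qed

\emph{Discussion}---For almost every CQ channel, random coding remains optimal on an interval below the critical rate, and the sphere-packing bound is tight at no positive rate below it. Since the achievability bound of~\cite{CL} holds at every block length, the limit superior defining $E(\cN,r)$ is a limit for $r\ge r_*$.

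Several questions remain. We obtain $r_*$ by compactness and have no formula for its best value. The rigidity argument inverts the output states, so it does not treat singular ones. The filter has no effect when the center commutes with all the outputs in use. In particular, our theorems say nothing about classical channels, or about channels that are covariant under an irreducible representation. Lemma~\ref{lem:union} needs no noncommutativity and may be useful in those cases.

\section*{Appendices}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\emph{Appendix A: known results and basic properties}---The channel is positive throughout. If $\lambda_{\min}$ is the least eigenvalue of its outputs, then $0\le E_0(s)\le-\log\lambda_{\min}$. So suprema over $s$ at positive rates are attained, and are continuous in the rate. Operator concavity of fractional powers shows that $E_0(s,p)$ is nondecreasing in $s$. Being analytic, it is strictly increasing unless it vanishes identically. Hence $E_0(2)>E_0(1)>0$, which gives $r_c>0$.

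\begin{lemma}[Dalai and Winter~{\cite[Theorem 1]{DW}}]\label{lem:sp}
For $r>0$ we have $E(r,q)\le\sup_{s\ge0}[\Ecc(s,q)-sr]$, where $\Ecc(s,q)$ is the minimum of the right side of Eq.~\eqref{eq:F} over all states $\sigma$.
\end{lemma}

The statement in~\cite{DW} uses maximal error and an arbitrarily small decrease of the rate. Discarding half of the codewords, and continuity in $r$, give the form above.

Following Nussbaum and Szko{\l}a~\cite{NS}, we expand traces of products of two states in their eigenbases. Put $\psi(\alpha)=\sum_xq_x\log\tr\rho_x^\alpha\sigma^{1-\alpha}$. The expansion shows that $\psi''$ is an average of variances. It is positive unless $\rho_x=\sigma$ whenever $q_x>0$. Differentiation gives
\begin{equation}\label{eq:psi}
F_q'=\alpha\psi'-\psi,\qquad F_q-sF_q'=-\psi-(1-\alpha)\psi',\qquad F_q''=-\alpha^3\psi''.
\end{equation}
The next facts are standard, and we include their short proof.

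\begin{lemma}\label{lem:center}
Let $s>0$, let $p$ maximize $E_0(s,\cdot)$, let $\sigma$ be the associated center, and put $z=e^{-\alpha E_0(s)}<1$. Then
\begin{equation}\label{eq:center}
\sum_xp_x\rho_x^\alpha=z\sigma^\alpha,\qquad\tr\rho_x^\alpha\sigma^{1-\alpha}\ge z,\ \text{with equality if }p_x>0 .
\end{equation}
For every $q$ we have $\Ecc(s,q)\le F_q(s)\le E_0(s)$. If $\Ecc(s,q)=E_0(s)$, then $q$ also maximizes $E_0(s,\cdot)$. The function $F_p$ is strictly concave, and $F_p(s)=E_0(s)$. If $(s,p)$ is optimal at $r$, then $F_p'(s)=r$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:center} consists of the definition of $\sigma$ and the first-order condition for $p$. It gives $F_q(s)\le E_0(s)=F_p(s)$. Since $z<1$, Eq.~\eqref{eq:psi} gives strict concavity. If $\Ecc(s,q)=E_0(s)$, then $\tr\rho_x^\alpha\sigma^{1-\alpha}=z$ on the support of $q$, and $\sigma>0$ attains the minimum defining $\Ecc(s,q)$. The Lagrange condition in the variable $\sigma^{1-\alpha}$ reads $\sum_xq_x\rho_x^\alpha=z\sigma^\alpha$, so $E_0(s,q)=E_0(s)$. Finally, the Jensen and H\"older inequalities give $F_p\ge E_0(\cdot,p)$, with equality at $s$. The two derivatives therefore agree at $s$, and they equal $r$ if the pair is optimal at $r$.
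\end{proof}

We also use Hoeffding's inequality~\cite{Hoeffding}. A sum of at most $n$ terms of modulus at most $a$, independent or sampled without replacement, deviates from its mean by $y$ or more with probability at most $2e^{-y^2/(2na^2)}$.

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\emph{Appendix B: proof of Lemma~\ref{lem:union}}---Add $\1$ to $\cU$. We may assume that $n$ is large.

\emph{Step 1: the operators $\Psi_u$.} By Naimark's theorem, take the optimal decoder $\{\Lambda_u\}$ to be projective on a space containing $\cH^{\ox n}$. On $\bigoplus_u\cH^{\ox n}$ define
\[
\Phi(\oplus_u\xi_u)=\sum_u\xi_u,\qquad\Phi'(\oplus_u\xi_u)=\sum_u\Lambda_u\xi_u,\qquad\Phi''=\Phi-\Phi' .
\]
A subscript $\lambda$ denotes restriction to the eigenspace of $\bigoplus_u\rho_u$ with eigenvalue $\lambda$. There are $\poly(n)$ such eigenvalues. We have $\|\Phi'\|\le1$ and $\sum_\lambda\lambda\|\Phi''_\lambda\|_2^2=\varepsilon$.

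Let $Q_\lambda$ be the spectral projector $\{\Phi_\lambda^\dg\Phi_\lambda>4\}$. Define $\Psi$ by $\Psi_\lambda=\Phi_\lambda(\1-Q_\lambda)$, and let $\Psi_u$ be its restriction to the summand $u$. For $\xi$ in the range of $Q_\lambda$ we have $\|\Phi''\xi\|\ge\frac12\|\Phi\xi\|\ge\|\xi\|$. Therefore
\begin{equation}\label{eq:light}
\|\Psi_\lambda\|\le2,\qquad\|\Psi_\lambda-\Phi_\lambda\|_2\le2\|\Phi''_\lambda\|_2,\qquad\rk(\Psi_\lambda-\Phi_\lambda)\le\varepsilon/\lambda .
\end{equation}
This proves Eq.~\eqref{eq:U1}. It also gives $\|\Psi_\lambda-\Phi'_\lambda\|_2\le3\sqrt{\varepsilon/\lambda}$, so that
$\|\Psi_\lambda^\dg\Psi_{\lambda'}-\Phi_\lambda'^{\dg}\Phi'_{\lambda'}\|_2^2\le81\varepsilon/\min\{\lambda,\lambda'\}$.
The blocks of $\Phi'^{\dg}\Phi'$ with $u\ne v$ vanish. Hence
\begin{equation}\label{eq:off}
\sum_{u\ne v}\|\Psi_u^\dg\Psi_v\|_{uv}^2\le\poly(n)\,\varepsilon .
\end{equation}

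\emph{Step 2: changing one site.} An \emph{entry} is a tuple $a=(u,\mathbf i,v,\mathbf j)$, with weight $\omega(a)=\min\{\lambda_{u,\mathbf i},\lambda_{v,\mathbf j}\}$. For a product unitary $V$, put
\[
G(a)=\langle u,\mathbf i|V|v,\mathbf j\rangle=\prod_{l=1}^nG_l(a),\qquad A(a)=\langle u,\mathbf i|\Psi_u^\dg V\Psi_v|v,\mathbf j\rangle ,
\]
where $G_l$ is the factor from site $l$. Let $V'$ be a product unitary that agrees with $V$ outside site $l$, and define $G'$ and $A'$ from it. Let $a'$ range over the entries that have the same $u,v$ as $a$ and agree with $a$ outside site $l$. Put $J(a,a')=G'_l(a')A(a)-G_l(a)A'(a')$. We claim that
\begin{equation}\label{eq:site}
\sum_{a,a'}\omega(a)|J(a,a')|^2\le\poly(n)\,\varepsilon .
\end{equation}

To see this, fix the letters and indices of $a$ and $a'$ at site $l$, and fix $\lambda=\lambda_{u,\mathbf i}$ and $\lambda'=\lambda_{v,\mathbf j}$. The two eigenvalues $\tilde\lambda,\tilde\lambda'$ of $a'$ are then fixed, and are within constant factors of $\lambda,\lambda'$. Regard $J$ as a matrix with rows $(u,\mathbf i)$ and columns $(v,\mathbf j)$. It is a combination of submatrices of $\Psi_\lambda^\dg V\Psi_{\lambda'}$ and $\Psi_{\tilde\lambda}^\dg V'\Psi_{\tilde\lambda'}$, with coefficients of modulus at most one. So its norm is at most $8$. It would vanish if $\Psi$ were replaced by $\Phi$. By Eq.~\eqref{eq:light}, its rank is thus $O(\varepsilon/\min\{\lambda,\lambda'\})$. Since $\|J\|_2^2\le\|J\|^2\rk J$, summing over the $\poly(n)$ choices proves Eq.~\eqref{eq:site}.

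\emph{Step 3: the numbers $c_{uv}$.} Fix $u\ne v$. A \emph{class} $\cT$ consists of a unitary $U\in\cU$ and all entries for which $(\mathbf i,\mathbf j)$ has a given conditional type $P(i,j|x,y)$ relative to $(u,v)$. On it we use $V=U^{\ox n}$. The class is \emph{regular} if all factors satisfy $|G_l(a)|\ge1/n$. Regular classes exist, because each row of a unitary has an element of modulus at least $d^{-1/2}$.

For $a\in\cT$, put $W(\cT)=|\cT|\,\omega(a)|G(a)|^2$ and $P(a)=\prod_lP(i_l,j_l|u_l,v_l)$. Neither depends on $a$, and the method of types gives $1/\poly(n)\le|\cT|P(a)\le1$. Let $\cT_*$, with unitary $U_*$ and type $P_*$, maximize $W$ among regular classes. Define $c_{uv}$ as the average of the ratio $R=A/G$ over $\cT_*$. For any regular class $\cT$, convexity gives
\begin{equation}\label{eq:class}
\sum_{a\in\cT}\omega(a)|A(a)-c_{uv}G(a)|^2\le W(\cT)\,\EE|R(a)-R(a_*)|^2,
\end{equation}
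where $a\in\cT$ and $a_*\in\cT_*$ are independent and uniform.

We bound the right side by a canonical-path argument~\cite{JS}. Order the sites uniformly at random. Let $a_j,V_j,P_j$ use the data of $a_*,U_*,P_*$ on the first $j$ sites, and those of $a,U,P$ elsewhere. We evaluate $G$, $A$ and $R$ at $a_j$ using $V_j$. Consider the two quantities $\log[\lambda|G(a_j)|^2/P_j(a_j)]$, where $\lambda$ is the row eigenvalue or the column eigenvalue of $a_j$. Each is a sum over sites of terms of size $O(\log n)$, and each is at least $\log W(\cT)$ at $j=0$ and at $j=n$. By Hoeffding's inequality, at least half of the orders therefore satisfy
\[
\omega(a_j)|G(a_j)|^2/P_j(a_j)\ge e^{-n^{2/3}}W(\cT)\quad\text{for all }j .
\]
Regularity gives $|R(a_j)-R(a_{j+1})|\le n|J(a_j,a_{j+1})|/|G(a_j)|$. By the Cauchy--Schwarz inequality,
\[
W(\cT)|R(a)-R(a_*)|^2\le2n^3e^{n^{2/3}}\,\EE_{\mathrm{order}}\sum_{j=0}^{n-1}\frac{\omega(a_j)|J(a_j,a_{j+1})|^2}{P_j(a_j)} .
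\]
Now average over $a$ and $a_*$. On the right we may replace the uniform laws by the product laws $P$ and $P_*$, at the cost of a factor $\poly(n)$. Then $a_j$ has law $P_j$, which cancels the denominator. Each term is thus bounded by the $(u,v)$ part of the sum in Eq.~\eqref{eq:site}, for a pair $V_j,V_{j+1}$ determined by $U$, $U_*$, $j$ and the order. Sum over $u\ne v$, over the classes, and over all possible $U_*\in\cU$. We find that the left sides of Eq.~\eqref{eq:class} add up to at most $e^{o(n)}\varepsilon$.

\emph{Step 4: the remaining entries.} Fix $U$ and put $Z(a)=A(a)-c_{uv}G(a)$. Suppose that $|G_l(a)|<1/n$ for some $l$. Change the indices at site $l$ to get $a'$ with $|G_l(a')|\ge d^{-1/2}$. With $V=V'=U^{\ox n}$ we have $J(a,a')=G_l(a')Z(a)-G_l(a)Z(a')$, so
\[
|Z(a)|^2\le2d\,|J(a,a')|^2+2dn^{-2}|Z(a')|^2 .
\]
Each $a'$ is used at most $nd^2$ times, and $\omega(a)=O(\omega(a'))$. These entries therefore contribute at most $\poly(n)\varepsilon$ plus $O(1/n)$ times the whole sum in Eq.~\eqref{eq:U2}. Moving the latter term to the left proves Eq.~\eqref{eq:U2}.

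Taking $U=\1$ and using Eq.~\eqref{eq:off} gives $\sum_{u\ne v}|c_{uv}|^2\|\1\|_{uv}^2\le e^{o(n)}\varepsilon$. It remains to apply the usual converse to the Chernoff bound~\cite{SGB,NS}. The convex function $\tr\rho_u^t\rho_v^{1-t}$ equals $1$ at $t=0$ and $t=1$, so its derivative vanishes at a minimizer $t$. Under the law proportional to $\lambda_{u,\mathbf i}^t\lambda_{v,\mathbf j}^{1-t}|\langle u,\mathbf i|v,\mathbf j\rangle|^2$, the variable $\log(\lambda_{u,\mathbf i}/\lambda_{v,\mathbf j})$ has mean zero and variance $O(n)$. Chebyshev's inequality gives $\|\1\|_{uv}^2\ge e^{-O(\sqrt n)}\tr\rho_u^t\rho_v^{1-t}$, and Eq.~\eqref{eq:U3} follows.\qed

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

\emph{Appendix C: proof of Lemma~\ref{lem:filter}}---Let $\alpha_0=1/(1+s_0)$, and take $\sigma$ and $z$ from Eq.~\eqref{eq:center} for the pair $(s_0,p)$. Put
\[
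\Sigma=\sigma^{1-\alpha_0}/z,\qquad T_x=p_x\rho_x^{\alpha_0/2}\Sigma\rho_x^{\alpha_0/2},
\]
so that $\sum_x\tr T_x=1$. Since $\sigma$ is not scalar, there is a positive multiple $h$ of $\log\sigma-\tr\sigma\log\sigma$ with $\|h\|=1$.

We begin with the rigidity property. A \emph{configuration} consists of a distribution $\pi$ on $\cX^2$, a number $t\in[0,1]$, and unitaries $V_x,V'_x$ commuting with $\rho_x$. Write
\[
\nu_{xy}=\frac{\pi_{xy}}{\tr\rho_x^t\rho_y^{1-t}},\qquad w=\sum_{x,y}\nu_{xy}\tr\rho_x^th\rho_y^{1-t}.
\]
The \emph{defect} of the configuration is the larger of
\[
\sum_x\Big\|\sum_y\nu_{xy}V_x^\dg\rho_x^{t/2}\rho_y^{1-t}\rho_x^{t/2}V_x-T_x\Big\|_1,\qquad
\sum_y\Big\|\sum_x\nu_{xy}V_y'^{\dg}\rho_y^{(1-t)/2}\rho_x^{t}\rho_y^{(1-t)/2}V'_y-T_y\Big\|_1 .
\]
A \emph{window} is a real, smooth, compactly supported function $g$, with transform $\varphi(\zeta)=\int g(y)e^{-\zeta y}dy$. When $V_x=\rho_x^{i\theta}$ and $V_x'=\rho_x^{i\theta'}$, we write $\zeta=t/2+i\theta$ and $\zeta'=(1-t)/2+i\theta'$.

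\begin{lemma}\label{lem:rigid}
(a) If $s_0=1$, every configuration of defect zero has $w=0$.
(b) If $s_0>1$, there is a window with $\varphi(\alpha_0/2)\ne0$ such that $\varphi(\zeta)\varphi(\zeta')=0$ for every configuration of defect zero with $V_x=\rho_x^{i\theta}$ and $V'_x=\rho_x^{i\theta'}$.
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_0$ in this proof. Defect zero means that
\begin{align}
\sum_y\nu_{xy}\rho_y^{1-t}&=p_x\rho_x^{(\alpha-t)/2}V_x\Sigma V_x^\dg\rho_x^{(\alpha-t)/2},\label{eq:row}\\
\sum_x\nu_{xy}\rho_x^{t}&=p_y\rho_y^{(\alpha+t-1)/2}V'_y\Sigma V_y'^{\dg}\rho_y^{(\alpha+t-1)/2}.\label{eq:col}
\end{align}
Multiply Eq.~\eqref{eq:row} by $\tr\rho_x^t$, sum over $x$, and use the trace of Eq.~\eqref{eq:col}. This eliminates $\nu$ and $V'$:
\begin{equation}\label{eq:star}
\sum_xp_x(\tr\rho_x^t)\,\rho_x^{(\alpha-t)/2}V_x\Sigma V_x^\dg\rho_x^{(\alpha-t)/2}=\sum_yp_y(\tr\rho_y^{\alpha+t-1}\Sigma)\,\rho_y^{1-t}.
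\end{equation}
Its trace reads $\phi(t)=\phi(1-t)$, where $\phi(t)=\sum_xp_x(\tr\rho_x^t)(\tr\rho_x^{\alpha-t}\Sigma)$.

(a) Here $\Sigma=z^{-2}\sum_yp_y\rho_y^{1/2}$. Given $x,y$, let $(a,b)$ run over pairs of eigenvalues of $\rho_x^{1/2}$ and $\rho_y^{1/2}$. Let $o$ be the squared overlap of their eigenvectors, and let $(a',b',o')$ be a second copy. Expanding and symmetrizing in $x,y$ gives
\[
2z^2[\phi(t)-\phi(1-t)]=\sum_{x,y}p_xp_y\sum oo'a'b'\Big[\Big(\frac a{a'}\Big)^{2t-1}-\Big(\frac b{b'}\Big)^{2t-1}\Big]\Big(\frac a{a'}-\frac b{b'}\Big).
\]
Every nonzero term has the sign of $2t-1$. If $t\ne\frac12$, the sum can vanish only if $a/b$ is constant wherever $o>0$. This means that $\rho_x=\rho_y$ throughout the support of $p$, which contradicts noncommutativity. So $t=\frac12$.

Now Eq.~\eqref{eq:star} becomes $\sum_xc_xV_x\Sigma V_x^\dg=(\sum_xc_x)\Sigma$, with $c_x=p_x\tr\rho_x^{1/2}$. Strict convexity of the Hilbert--Schmidt norm gives $V_x\Sigma V_x^\dg=\Sigma$ when $p_x>0$. By Eq.~\eqref{eq:row}, $w=\sum_xp_x\tr\rho_x^{1/2}h\Sigma=\tr\sigma h=0$.

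(b) We have $\phi(0)=d$. Let $|j\rangle$ be an eigenvector of $\sigma$ with eigenvalue $\mu_j$. Jensen's inequality and Eq.~\eqref{eq:center} give $\sum_xp_x\langle j|\rho_x^{\alpha-1}|j\rangle\ge(z\mu_j^\alpha)^{-s_0}$. Hence $\phi(1)\ge dz^{-1-s_0}>d$. By analyticity, only finitely many $t\in[0,1]$ satisfy $\phi(t)=\phi(1-t)$.

For each such $t$, multiply Eq.~\eqref{eq:star} by $\Sigma$ and take the trace. We get $P_t(\zeta)=0$, where
\[
P_t(\zeta)=\sum_xp_x(\tr\rho_x^t)\tr\big[\rho_x^{\alpha/2-t+\zeta}\Sigma\rho_x^{\alpha/2-\zeta}\Sigma\big]-c(t)
\]
and $c(t)$ is real. This is a real combination of exponentials $e^{\beta\zeta}$ with $\beta$ real. The coefficients with $\beta\ne0$ are nonnegative, and by noncommutativity they are not all zero. So the finite product $P=\prod_tP_t$ is not identically zero. Let $N\ge0$ be its order of vanishing at $\alpha/2$.

Let $\varphi_0$ be the transform of a nonzero nonnegative window, and put $\varphi=\varphi_0P/(\zeta-\alpha/2)^N$. This is again the transform of a window. Indeed, multiplication by $P$ forms a real combination of translates. Division by $\zeta-a$ at a real zero $a$ replaces $g(y)$ by $\int_{-\infty}^yg(y')e^{a(y-y')}dy'$, which has compact support.

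We have $\varphi(\alpha/2)\ne0$, and $\varphi$ vanishes at all other zeros of $P$. Exchanging the roles of Eqs.~\eqref{eq:row} and~\eqref{eq:col} shows that $P(\zeta')=0$ as well as $P(\zeta)=0$. Since $\operatorname{Re}(\zeta+\zeta')=\frac12>\alpha$, the two points are not both $\alpha/2$.
\end{proof}

We now prove Lemma~\ref{lem:filter}. Below, $C$ and $c$ denote positive constants that depend only on the channel and on $(s_0,p)$.

\emph{Step 1: the filter.} There is $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:shift}
\sum_x\tr hV_xT_xV_x^\dg\le-3\gamma\quad\text{for all unitaries $V_x$ commuting with $\rho_x$.}
\end{equation}
Indeed, let $N^x=V_x\rho_x^{\alpha_0/2}$, and work in an eigenbasis of $\Sigma$, with eigenvalues $b_j$. By Eq.~\eqref{eq:center}, the left side is a positive multiple of $\sum_xp_x\sum_{j,l}|N^x_{jl}|^2b_l\log(b_j/b_l)$. Each inner sum is at most $\sum_{j,l}|N^x_{jl}|^2(b_j-b_l)$, which is zero because $N^x$ is normal. Equality forces $N^x$, and hence $\rho_x$, to commute with $\sigma$. Noncommutativity and compactness give Eq.~\eqref{eq:shift}.

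Put $\vartheta=\frac12\sin^2\gamma$ and $m=\lceil\Delta n/\vartheta^2\rceil$. We can make $m/n$ as small as we wish by decreasing $\delta$. Define
\[
f(y)=\sum_{0\le j\le\vartheta m}\binom mj\sin^{2j}y\,\cos^{2(m-j)}y=\sum_{|j|\le m}f_je^{2ijy}.
\]
On the real line $0\le f\le1$, so $|f_j|\le1$. Hoeffding's inequality gives $f(y)\le e^{-2\vartheta^2m}\le e^{-2\Delta n}$ for $\gamma\le|y|\le1$; here we use its one-sided form for the binomial law. For small complex $y$ we have $|1-f(y)|\le4^m|\sin y|^{2\vartheta m}$. So there is a constant $\varrho>0$ with
\begin{equation}\label{eq:flat}
|1-f(y)|\le\tfrac12\quad\text{for all complex }|y|\le\varrho .
\end{equation}
Let $H=\frac1n\sum_lh^{(l)}$, where $h^{(l)}$ is $h$ on site $l$, and put $O=f(H)$. Then $0\le O\le\1$ and $O=\sum_jf_jU_j^{\ox n}$, with $U_j=e^{2ijh/n}$.

\emph{Step 2: the operators $B_u$.} Fix a finite informationally complete measurement $\{M_o\}$ on $\cH$, and Hermitian matrices $\hat\tau_o$ with $\sum_o\tr(M_o\tau)\hat\tau_o=\tau$ for all $\tau$. Measure every site, with outcomes $o_l$, and form $\hat T_x=\frac1n\sum_{l:u_l=x}\hat\tau_{o_l}$. For a tolerance $0<\eta\le\gamma$, let $0\le\Omega_u\le\1$ be the operator of the event $\sum_x\|\hat T_x-T_x\|_1\le\eta$. In any product state, Hoeffding's inequality gives
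\begin{equation}\label{eq:tomo}
\Pr\Big\{\sum_x\|\hat T_x-\EE\hat T_x\|_1\ge\eta/2\Big\}\le Ce^{-c\eta^2n}.
\end{equation}

If $s_0=1$, let $g$ be a nonzero nonnegative window and let $k=1$. If $s_0>1$, take $g$ from Lemma~\ref{lem:rigid}(b) and let $k=\lceil\kappa'm\rceil$, with $0<\kappa'\le1$. Let $g_k$ be the $k$-fold convolution of $g$. For $\lambda>0$ define
\begin{equation}\label{eq:B}
B_u=g_k\big(\log(\rho_u/\lambda)\big)\,\Omega_u^{1/2}=\frac1{2\pi}\int\varphi(a+i\theta)^k(\rho_u/\lambda)^{a+i\theta}\,\Omega_u^{1/2}\,d\theta .
\end{equation}
The integral formula is Fourier inversion and holds for every real $a$. Uniformly for $0\le a\le\frac12$, the function $\varphi(a+i\theta)$ decays rapidly in $\theta$, so $\int|\varphi(a+i\theta)|^kd\theta\le C^k$.

We shall prove (ii)--(v) with $K=C^ke^{o(n)}$. This suffices: it is subexponential if $s_0=1$, and otherwise we choose $\kappa'$ so that $C^k\le e^{\kappa\Delta n+o(n)}$. The parameters are chosen in the order $\kappa'$, $\eta$, $\delta$. Property (ii) holds because $|g_k|\le C^k$ and $g_k$ is supported in $[-Ck,Ck]$. Steps 3 and 4 apply to every $\lambda$, and Step 5 selects one.

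\emph{Step 3: proof of (iv).} Let $V_x=\rho_x^{i\theta}$, $V=\rho_u^{i\theta}$ and $h_x=V_x^\dg hV_x$. On the event defining $\Omega_u$, Eq.~\eqref{eq:shift} gives $\sum_l\tr h_{u_l}\hat\tau_{o_l}\le-2\gamma n$. Thus, for $0<\xi\le1$,
\[
\Omega_u\le e^{-2\gamma\xi n}\bigotimes_l\sum_oe^{-\xi\tr h_{u_l}\hat\tau_o}M_o .
\]
The $l$th factor is $\1-\xi h_{u_l}+O(\xi^2)$. Consequently $\|e^{\xi nH/2}V\Omega_u^{1/2}\|^2\le e^{-2\gamma\xi n+C\xi^2n}$. Since $O\le e^{-2\Delta n}+e^{\xi n(H+\gamma)}$, a small constant $\xi$ gives
\[
\|O^{1/2}V\Omega_u^{1/2}\|^2\le e^{-2\Delta n}+e^{-cn}\le2e^{-2\Delta n}
\]
for small $\delta$. Equation~\eqref{eq:B} with $a=0$ proves (iv).

\emph{Step 4: proof of (v).} Fix $u,v$ and $t\in[0,1]$. Use Eq.~\eqref{eq:B} with $a=t/2$ for $B_u$ and with $a=(1-t)/2$ for $B_v$. It suffices to show that
\begin{equation}\label{eq:double}
\iint|\varphi(\zeta)\varphi(\zeta')|^k\,\Gamma\,d\theta\,d\theta'\le C^ke^{o(n)},\qquad
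\Gamma=\frac{\|\Omega_u^{1/2}\rho_u^{\bar\zeta}O\rho_v^{\zeta'}\Omega_v^{1/2}\|_2}{(\tr\rho_u^t\rho_v^{1-t})^{1/2}} .
\end{equation}
Consider the configuration formed by the joint type of $(u,v)$, the number $t$, and the unitaries $\rho_x^{i\theta}$ and $\rho_x^{i\theta'}$. Positivity of the channel gives $U_j\rho_x^aU_j^\dg\le(1+Cm/n)\rho_x^a$ for $0\le a\le1$ and $|j|\le m$. Expanding $O$, we obtain, for a constant $C_0$,
\[
\Gamma\le(2m+1)e^{C_0m}\left[\frac{\min\{\tr\Omega_u\rho_u^{\bar\zeta}\rho_v^{1-t}\rho_u^{\zeta},\ \tr\Omega_v\rho_v^{\bar\zeta'}\rho_u^{t}\rho_v^{\zeta'}\}}{\tr\rho_u^t\rho_v^{1-t}}\right]^{1/2}.
\]
The two ratios are acceptance probabilities in product states. Their means $\EE\hat T_x$ are exactly the matrices compared with $T_x$ in the defect. So $\Gamma\le(2m+1)e^{C_0m}$ always. By Eq.~\eqref{eq:tomo}, $\Gamma\le1$ whenever the defect is at least $2\eta$, provided $\delta$ is small and $n$ is large.

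Suppose that $s_0>1$. The set of $(\pi,t,\theta,\theta')$ with $|\varphi(\zeta)\varphi(\zeta')|\ge e^{-C_0/\kappa'}$ is compact. By Lemma~\ref{lem:rigid}(b), we can choose $\eta$ so that the defect is at least $2\eta$ on it. This set contributes at most $C^k$ to Eq.~\eqref{eq:double}. Its complement contributes at most $Ce^{-C_0(k-1)/\kappa'}(2m+1)e^{C_0m}\le e^{o(n)}$.

Suppose that $s_0=1$, and put $w_0=\varrho/20$. The configurations with $|w|\ge w_0$ form a compact set. By Lemma~\ref{lem:rigid}(a), we can choose $\eta$ so that their defect is at least $2\eta$. It remains to bound $\Gamma$ when $|w|<w_0$. Consider the norm
\[
\|Z\|_*=\|\rho_u^{t/2}Z\rho_v^{(1-t)/2}\|_2\big/(\tr\rho_u^t\rho_v^{1-t})^{1/2},
\]
for which $\Gamma\le\|f(H)\|_*$. Expansion at each site gives $\|e^{\xi nH}\|_*\le e^{n(|\xi w|+C|\xi|^2)}$ for complex $|\xi|\le1$. This is at most $e^{2w_0n|\xi|}$ when $|\xi|\le\xi_0$, a constant. Cauchy's estimate then yields
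\[
\|H^j\|_*\le j!\,y^{-j}e^{2w_0y}\quad\text{for }0<y\le\xi_0n .
\]
Write $f(y)=\sum_ja_jy^j$. Equation~\eqref{eq:flat} gives $|a_j|\le2\varrho^{-j}$, and the Fourier expansion gives $|a_j|\le(2m+1)(2m)^j/j!$. For $1\le j\le w_0\xi_0n$, take $y=j/w_0$ to get $|a_j|\|H^j\|_*\le2(e^2/20)^j$. For larger $j$, take $y=4m$ to get $|a_j|\|H^j\|_*\le(2m+1)2^{-j}e^{8w_0m}$. If $m/n$ is small, the sum over $j$ is bounded by a constant. This proves Eq.~\eqref{eq:double}.

\emph{Step 5: proof of (iii) and (i).} Let $\alpha=1/(1+s)$, and let $u$ have type $q_n$. All choices below are the same for every such $u$, by permutation symmetry. Put
\[
z_u=\tr\rho_u^\alpha(\sigma^{\ox n})^{1-\alpha},\qquad\Xi_0=z_u^{-1/2}(\sigma^{\ox n})^{(1-\alpha)/2}\rho_u^{\alpha/2}.
\]
Then $\|\Xi_0\|_2=1$. For small $\delta$, the product state $\Xi_0^\dg\Xi_0$ has $\sum_x\|\EE\hat T_x-T_x\|_1\le\eta/2$. By Eq.~\eqref{eq:tomo},
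\begin{equation}\label{eq:accept}
\|\Xi_0(\1-\Omega_u)\|_2\le Ce^{-c\eta^2n}.
\end{equation}
Let $L$ be the self-adjoint map $Z\mapsto Z\log\rho_u-(\log\sigma^{\ox n})Z$ on Hilbert--Schmidt space. In the unit vector $\Xi_0$, it is distributed as a sum of $n$ independent bounded variables. With $\psi$ as in Appendix A, $\log z_u=n\psi(\alpha)+o(n)$ and $\EE L=n\psi'(\alpha)+o(n)$.

Put $\tilde g_k(y)=g_k(y)e^{-\alpha y/2}$, so that $|\tilde g_k|\le C^k$. We claim that there is $y_0$ with
\begin{equation}\label{eq:y0}
|y_0-\EE L|\le Ck+o(n),\qquad|\EE\tilde g_k(L-y_0)|\ge C^{-k}/n .
\end{equation}
If $s_0=1$, then $\tilde g_k\ge0$, and the claim follows by averaging over $|y_0-\EE L|\le n^{2/3}$.

If $s_0>1$, take $\delta$ so small that $|\varphi(\alpha/2)|\ge c$. The real function $\tilde g_1/\varphi(\alpha/2)$ has integral one. Let $y_1$ be its first moment and $\chi$ its Fourier transform. Then $\chi(\theta)e^{i\theta y_1}=1-v_1\theta^2/2+O(|\theta|^3)$ with $v_1$ real. Since $\chi$ is bounded, $|\chi(\theta)|\le e^{C_1\theta^2}$ for a constant $C_1>0$. Let $\mathsf G$ be an independent centered Gaussian of variance $4C_1k$, and put
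\[
D(y)=\varphi(\alpha/2)^{-k}\,\EE\tilde g_k(ky_1+y+\mathsf G).
\]
Its Fourier transform is $[\chi(\theta)e^{i\theta y_1-2C_1\theta^2}]^k$, of modulus at most $e^{-C_1k\theta^2}$. By dominated convergence, $\sqrt k\,D(\sqrt k\,y)$ tends to a Gaussian density uniformly in $y$. As $k/n$ has a positive limit, $(L-\EE L)/\sqrt k$ has bounded variance. Therefore $\EE D(L-\EE L)\ge2/n$ for large $n$. If $C_2$ is a large constant, the event $|\mathsf G|>C_2k$ contributes less than $1/n$ to this expectation. Some value of $\mathsf G$ outside that event gives Eq.~\eqref{eq:y0}.

Let $\Xi=\tilde g_k(L-y_0)\Xi_0$. By Eqs.~\eqref{eq:accept} and~\eqref{eq:y0}, for small $\delta$,
\[
\|\Xi\Omega_u^{1/2}\|_2\ge|\tr\Xi_0^\dg\Xi\Omega_u|\ge C^{-k}/(2n).
\]
The operator $\sigma^{\ox n}$ has $\poly(n)$ eigenvalues. So one of them, $\mu$, has a spectral projector $\Pi$ with $\|\Pi\Xi\Omega_u^{1/2}\|_2^2\ge C^{-k}/\poly(n)$. Choose $\lambda=\mu e^{y_0}$. The definitions give
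\[
\|\Pi\Xi\Omega_u^{1/2}\|_2^2=\lambda^\alpha\mu^{1-\alpha}\|\Pi B_u\|_2^2/z_u .
\]
Thus $K\lambda\|\Pi B_u\|_2^2\ge z_ue^{(1-\alpha)y_0}$ and $K\mu\|\Pi B_u\|_2^2\ge z_ue^{-\alpha y_0}$. Since $\tr\Pi\le1/\mu$, Eqs.~\eqref{eq:psi} and~\eqref{eq:y0} prove (iii).

We also have $\|\Pi\Xi_0\|_2^2\ge C^{-k}/\poly(n)$. In the product state $\Xi_0\Xi_0^\dg$, the observable $H$ is an average of independent bounded variables. By Eq.~\eqref{eq:center}, its mean is $\tr\sigma h=0$ when $(s,q_n)=(s_0,p)$. Hoeffding's inequality shows that the value of $H$ on $\Pi$ has modulus at most $C\delta+C\sqrt{k/n}+o(1)$. This is less than $\varrho$ for small $\delta$. Equation~\eqref{eq:flat} now gives $O\ge\frac12\Pi$, which completes (i).\qed

\emph{Appendix D: proof of Corollary~\ref{cor:generic}}---Suppose that an optimal pair $(s,p)$ with $s\ge1$ is not noncommutative. Since $E_0(s,p)>0$, the support of $p$ has at least two letters. The eigenspaces of $\sigma$ are invariant under their outputs, so $\sigma=\1/d$. If there were only two such letters, Eq.~\eqref{eq:center} would make their outputs commute. So there are at least three, and by Eq.~\eqref{eq:center} they have the same value of $\tr\rho_x^\alpha$. This is excluded. The channel is therefore noncommutative at every positive rate, and both theorems apply.

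It remains to check the assumptions almost everywhere. Almost every state is positive definite with simple spectrum. Almost every second state has no zero entry in the eigenbasis of the first, which rules out a common nontrivial invariant subspace. Almost every pair $\rho_1,\rho_2$ has different spectra, so the entire function $\tr\rho_1^\alpha-\tr\rho_2^\alpha$ has finitely many zeros in $(0,\frac12]$. For each zero, the states $\rho_3$ with $\tr\rho_3^\alpha=\tr\rho_1^\alpha$ form a level set of a strictly concave function, which has measure zero. Fubini's theorem completes the proof.\qed

\begin{thebibliography}{99}

\bibitem{Gallager}
R. G. Gallager, A simple derivation of the coding theorem and some applications,
IEEE Trans. Inf. Theory {\bf 11}, 3 (1965).

\bibitem{SGB}
C. E. Shannon, R. G. Gallager, and E. R. Berlekamp, Lower bounds to error probability for coding on discrete memoryless channels. I,
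Inf. Control {\bf 10}, 65 (1967).

\bibitem{BH}
M. V. Burnashev and A. S. Holevo, On reliability function of quantum communication channel,
arXiv:quant-ph/9703013.

\bibitem{Holevo}
A. S. Holevo, Reliability function of general classical-quantum channel,
IEEE Trans. Inf. Theory {\bf 46}, 2256 (2000).

\bibitem{Dalai}
M. Dalai, Lower bounds on the probability of error for classical and classical-quantum channels,
IEEE Trans. Inf. Theory {\bf 59}, 8027 (2013).

\bibitem{DW}
M. Dalai and A. Winter, Constant compositions in the sphere packing bound for classical-quantum channels,
IEEE Trans. Inf. Theory {\bf 63}, 5603 (2017); arXiv:1509.00715.

\bibitem{CHT}
H.-C. Cheng, M.-H. Hsieh, and M. Tomamichel, Quantum sphere-packing bounds with polynomial prefactors,
IEEE Trans. Inf. Theory {\bf 65}, 2872 (2019).

\bibitem{LY}
K. Li and D. Yang, Reliability function of classical-quantum channels,
Phys. Rev. Lett. {\bf 134}, 010802 (2025).

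\bibitem{Renes}
J. M. Renes, Tight lower bound on the error exponent of classical-quantum channels,
IEEE Trans. Inf. Theory {\bf 71}, 530 (2025).

\bibitem{CL}
H.-C. Cheng and P.-C. Liu, Error exponents for quantum packing problems via an operator layer cake theorem,
arXiv:2507.06232.

\bibitem{BM}
A. Barg and A. McGregor, Distance distribution of binary codes and the error probability of decoding,
IEEE Trans. Inf. Theory {\bf 51}, 4237 (2005).

\bibitem{Burnashev}
M. V. Burnashev, Code spectrum and reliability function: binary symmetric channel, arXiv:cs/0612032;
Code spectrum and reliability function: Gaussian channel, arXiv:0706.0682;
On reliability function of BSC: expanding the region, where it is known exactly, arXiv:1603.04564.

\bibitem{AG}
O. Alrabiah and V. Guruswami, Binary code rate bounds via classical--quantum channels,
arXiv:2608.09347.

\bibitem{DGL}
M. Dalai, F. Girardi, and L. Lami, Zero-error list decoding for classical-quantum channels,
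arXiv:2601.09786.

\bibitem{Welch}
L. R. Welch, Lower bounds on the maximum cross correlation of signals,
IEEE Trans. Inf. Theory {\bf 20}, 397 (1974).

\bibitem{NS}
M. Nussbaum and A. Szko{\l}a, The Chernoff lower bound for symmetric quantum hypothesis testing,
Ann. Stat. {\bf 37}, 1040 (2009).

\bibitem{Hoeffding}
W. Hoeffding, Probability inequalities for sums of bounded random variables,
J. Am. Stat. Assoc. {\bf 58}, 13 (1963).

\bibitem{JS}
M. Jerrum and A. Sinclair, Approximating the permanent,
SIAM J. Comput. {\bf 18}, 1149 (1989).

\end{thebibliography}
\end{document}
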